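# The shrinking projection method without a minimizer: sharp bounds for the objective values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kimura's shrinking projection method for a proper lower semicontinuous convex function that need not have a minimizer. Suppose that the Hilbert space has dimension at least two and that the resolvent parameters lie in $[\alpha,\beta]\subset\,]0,\infty[$. We prove that the error-free method drives the objective values to the infimum, for every function and every choice of such parameters, if and only if $\beta<8\alpha$. For functions bounded below every such interval is allowed, but unbounded parameters can fail. For these functions and intervals, in finite dimensions, bounded errors leave an asymptotic gap of at most $\delta_0^2/\rho_0$, where $\delta_0$ is the upper limit of the errors and $\rho_0$ is the lower limit of the parameters. This bound is attained. Sharpness is shown in each case by a real-valued convex function on the plane.

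*2020 Mathematics Subject Classification.* 47H09, 47J25, 90C25.

*Key words and phrases.* Resolvent, shrinking projection method, minimizing sequence, nonsummable errors.

## 1. Introduction

Let $f$ be a proper lower semicontinuous convex function from a real Hilbert space $H$ into $]-\infty,+\infty]$. We seek a sequence along which $f$ tends to $\inf f$, which may be unattained or equal to $-\infty$. For $\rho>0$ and $x\in H$, the resolvent $J_\rho x$ is the minimizer of $\rho f+\frac12\|\cdot-x\|^2$.

The proximal point algorithm $x_{n+1}=J_{\rho_n}x_n$ of Martinet [9] and Rockafellar [11] produces such a sequence whenever $\sum\rho_n=\infty$, as Güler [3] showed. Further aspects of its behavior without minimizers are studied in [1, 12].

The shrinking projection method of Takahashi, Takeuchi, and Kubota [14] gives strong convergence when a solution exists. Kimura [6, 7] allowed nonsummable errors in its projections. Given $u\in H$, $\rho_n>0$, and $\delta_n\ge0$, the scheme of [7] starts from $C_1=H$ and reads

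$$
\begin{aligned}
&x_n\in C_n,\qquad \|u-x_n\|^2\le d(u,C_n)^2+\delta_n^2,\\
&y_n=J_{\rho_n}x_n,\\
&C_{n+1}=\{z\in H:\|y_n-z\|\le\|x_n-z\|\}\cap C_n .
\end{aligned}\tag{1.1}
$$

We call a step *exact* if $x_n$ is the point of $C_n$ nearest to $u$. Throughout the paper we assume $\inf_n\rho_n>0$, and we put $\delta_0=\limsup_n\delta_n$ and $\rho_0=\liminf_n\rho_n$. The following is part of the main theorem of [7].

**Theorem 1.1** (Kimura [7]). *If $\operatorname{argmin}_Hf\ne\emptyset$, then*

$$\limsup_{n\to\infty}f(y_n)-\min f\le\frac{4\delta_0\,(2d(u,\operatorname{argmin}_Hf)+\delta_0)}{\rho_0}.$$

*If also $\delta_0=0$, then $\{x_n\}$ converges strongly to the minimizer nearest to $u$.*

Ibaraki [4] studied the variant that uses the smaller half-spaces $\{z:\langle x_n-y_n,y_n-z\rangle\ge0\}$. Other treatments of inexact projections are given in [5, 15]. For related hybrid methods, Solodov and Svaiter [13] and Bauschke and Combettes [2] describe what happens when there is no solution; in [13], the iterates remain well defined and are unbounded. We know of no earlier result on the limit of $f(y_n)$ for (1.1) in that situation.

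In this paper we determine how far the minimizer, and the distance to it, can be removed from Theorem 1.1. The answer depends on the quantity

$$\kappa=\limsup_{k\to\infty}\ \sup_{n>k}\frac{\rho_k}{\rho_n},$$

which plays no role in Theorem 1.1 or in Güler's theorem. It equals $\limsup\rho_n/\liminf\rho_n$ for bounded parameters, and it is at most $1$ for nondecreasing ones. Assume that $\delta_0=0$, or that $\dim H<\infty$ and $\delta_0<\infty$. We prove the following in Theorem 3.3.

- If $f$ is bounded below and $\kappa<\infty$, then $\limsup f(y_n)-\inf f\le\delta_0^2/\rho_0$.
- If $f$ is unbounded below and $\kappa<8$, then $f(y_n)\to-\infty$.

Theorem 4.1 shows that all of this is sharp in $\mathbb R^2$. With exact steps and parameters of period three, the second assertion fails at $\kappa=8$, and $\limsup f(y_n)=+\infty$ can occur at every finite $\kappa>8$. The first assertion fails without the condition $\kappa<\infty$, and its bound is attained.

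For exact steps and functions unbounded below, we also show that the threshold for Ibaraki's variant is $4$. In this respect the half-spaces of [7] tolerate twice as much oscillation as those of [4].

## 2. Preliminaries

The metric projection onto a nonempty closed convex set $C$ is denoted by $P_C$. Put

$$g_n=\frac{x_n-y_n}{\rho_n}\in\partial f(y_n),\qquad D_n=\{z:\langle g_n,z-y_n\rangle\le(1-\theta)\rho_n\|g_n\|^2\}.\tag{2.1}$$

The rule $C_{n+1}=D_n\cap C_n$ gives (1.1) for $\theta=1/2$ and Ibaraki's variant for $\theta=1$. This section applies to both values. Later, $\theta=1/2$ unless we say otherwise.

By the subgradient inequality, $D_n$ contains $\{z:f(z)\le f(y_n)\}$. Hence

$$\Big\{z:f(z)\le\min_{k<n}f(y_k)\Big\}\subset C_n,\tag{2.2}$$

so the scheme is well defined for every $f$.

Let $p_n=P_{C_n}u$ and $r_n=\|u-p_n\|$. The sequence $\{r_n\}$ is nondecreasing. For $z\in C_n$ we have $\langle u-p_n,z-p_n\rangle\le0$. It follows that

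$$\|x_n-p_n\|\le\delta_n,\qquad \|p_m-p_n\|^2\le r_m^2-r_n^2\quad(m\ge n).\tag{2.3}$$

**Lemma 2.1.** *For $x,z\in H$ and $\rho>0$, we have $f(J_\rho x)\le f(z)+\|x-z\|^2/(4\rho)$.*

*Proof.* With $y=J_\rho x$, we have $\rho(f(y)-f(z))\le\langle x-y,y-z\rangle\le\frac14\|x-z\|^2$. □

The next lemma is a version of the familiar alternative in [2, 13].

**Lemma 2.2.** *Suppose that $\delta_0=0$, or that $\dim H<\infty$ and $\delta_0<\infty$. If $\{r_n\}$ is bounded, then $f$ has a minimizer and $f(y_n)\to\min f$.*

*Proof.* By (2.3), $\{p_n\}$ converges, and $\{x_n\}$ is relatively compact in both cases. For $m>n$, the inclusion $x_m\in D_n$ gives $\theta\|x_n-y_n\|\le\|x_n-x_m\|$. Since every subsequence of $\{x_n\}$ has a Cauchy subsequence, $x_n-y_n\to0$, and so $g_n\to0$. Now $f(y_n)\le f(z)+\langle g_n,y_n-z\rangle$ for all $z$ yields $f(y_n)\to\inf f$. By lower semicontinuity, every cluster point of $\{y_n\}$ is a minimizer. □

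## 3. Approximating the infimum of convex functions

Since no minimizer is available, we compare $y_n$ with those earlier points whose constraints are active at $p_n$. Combining constraints by their multipliers is standard in level bundle methods [8]. Averaging the monotonicity inequality over pairs is a device from the extension theory of monotone operators [10].

**Lemma 3.1.** *Let $r_n>0$, and put $S_k=\|p_n-x_k\|$ for $k<n$. There exist $\gamma>0$ and weights $\pi_1,\dots,\pi_{n-1}\ge0$ with sum $1$ such that, for all $z\in H$ and $\varepsilon\in\,]0,1/2]$,*

$$\sum_k\pi_k\Big(f(y_k)+\frac{\rho_k}2\|g_k\|^2\Big)\le f(z)-\gamma\Big(1-\frac{\|z-u\|}{r_n}\Big),\tag{3.1}$$

$$(1-\varepsilon)\sum_k\pi_kS_k^2\le\frac\gamma2\sum_k\pi_k\rho_k+\frac1{4\varepsilon}\sum_k\pi_k\delta_k^2,\tag{3.2}$$

$$f(y_n)\le\sum_k\pi_kf(y_k)+\frac1{4\rho_n}\sum_k\pi_k(S_k+\delta_n)^2.\tag{3.3}$$

*Proof.* The normal cone of the polyhedron $C_n$ at $p_n$ is generated by the normals of the active constraints. Since $u\ne p_n$, there are $\lambda>0$ and weights $\pi_k\ge0$ with sum $1$ such that

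$$G:=\sum_k\pi_kg_k=\lambda(u-p_n)$$

and, whenever $\pi_k>0$,

$$\langle g_k,p_n-y_k\rangle=\frac{\rho_k}2\|g_k\|^2,\qquad \|p_n-y_k\|=S_k.\tag{3.4}$$

Put $\gamma=\lambda r_n^2$. If $\pi_k>0$, then

$$f(z)\ge f(y_k)+\frac{\rho_k}2\|g_k\|^2+\langle g_k,z-p_n\rangle.$$

Averaging and using $\langle G,z-p_n\rangle\ge\gamma(1-\|z-u\|/r_n)$, we obtain (3.1). Inequality (3.3) follows from Lemma 2.1 with $z=y_k$, together with (2.3) and (3.4).

To prove (3.2), note that the monotonicity of $\partial f$ gives

$$\sum_k\pi_k\langle g_k-G,y_k-p_n\rangle=\frac12\sum_{j,k}\pi_j\pi_k\langle g_j-g_k,y_j-y_k\rangle\ge0.$$

By (3.4) and $x_k=y_k+\rho_kg_k$, it follows that

$$\sum_k\pi_k\langle G,x_k-p_n\rangle\le\sum_k\pi_k\rho_k\Big(\langle G,g_k\rangle-\frac12\|g_k\|^2\Big)\le\frac{\|G\|^2}2\sum_k\pi_k\rho_k.$$

Dividing by $\lambda$, we get

$$\sum_k\pi_k\langle u-p_n,x_k-p_n\rangle\le\frac\gamma2\sum_k\pi_k\rho_k.\tag{3.5}$$

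Next let $v=x_k-p_k$. We have $2\langle p_k-u,v\rangle+\|v\|^2\le\delta_k^2$ by (1.1), and $\langle p_k-u,p_k-p_n\rangle\le0$ because $p_n\in C_k$. Therefore

$$
\begin{aligned}
\langle x_k-u,x_k-p_n\rangle&\le\langle p_k-u,v\rangle+\langle v,x_k-p_n\rangle\\
&\le\frac{\delta_k^2-\|v\|^2}2+\varepsilon S_k^2+\frac{\|v\|^2}{4\varepsilon}\le\varepsilon S_k^2+\frac{\delta_k^2}{4\varepsilon}.
\end{aligned}
$$

The last step uses $\|v\|\le\delta_k$ and $\varepsilon\le1/2$. Averaging this inequality and adding (3.5), we obtain (3.2). □

For the exact scheme the lemma gives an estimate at each step.

**Theorem 3.2.** *Let $\delta_k=0$ for all $k$, let $n\ge2$, and suppose that $\kappa_n:=\max_{k<n}\rho_k/\rho_n\le8$. Then*

$$f(y_n)\le\inf\Big\{f(z):\|z-u\|\le\Big(1-\frac{\kappa_n}8\Big)\|x_n-u\|\Big\}.$$

*Proof.* If $r_n=0$, then $x_n=u$ and $f(y_n)\le f(u)$. Otherwise let $\varepsilon\downarrow0$ in (3.2) and combine the result with (3.1) and (3.3):

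$$f(y_n)\le f(z)-\gamma\Big(1-\frac{\|z-u\|}{r_n}-\frac{\kappa_n}8\Big)\qquad(z\in H).$$

Since $r_n=\|x_n-u\|$, the assertion follows. □

We now allow errors. The quotient $\delta_0^2/\rho_0$ is read as $0$ if $\rho_0=\infty$.

**Theorem 3.3.** *Let $f:H\to\,]-\infty,+\infty]$ be proper, lower semicontinuous, and convex, and let $\{y_n\}$ be generated by (1.1) with $\inf_n\rho_n>0$. Suppose that $\delta_0=0$, or that $\dim H<\infty$ and $\delta_0<\infty$.*

(i) *If $f$ is bounded below and $\kappa<\infty$, then*

$$\limsup_{n\to\infty}f(y_n)-\inf f\le\frac{\delta_0^2}{\rho_0}.$$

(ii) *If $f$ is unbounded below and $\kappa<8$, then $f(y_n)\to-\infty$.*

*Proof.* By Lemma 2.2, we may assume $r_n\to\infty$. For large $n$, write $\gamma_n$, $\pi_{n,k}$, and $S_{n,k}$ for the quantities of Lemma 3.1. Since $\kappa<\infty$ and $\inf\rho_n>0$, the ratios $\rho_k/\rho_n$ with $k<n$ are bounded.

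We first show that each fixed index has negligible influence. The subgradient inequality at $y_1$ gives

$$f(y_k)+\frac{\rho_k}2\|g_k\|^2\ge f(y_1)+\langle g_1,x_k-y_1\rangle-\frac{\rho_k}2\|g_1\|^2.$$

Also $\|x_k-u\|\le r_n+\sup_j\delta_j$ for $k<n$. Thus (3.1) with $z=y_1$ yields $\gamma_n=O(r_n+\rho_n)$, and (3.2) yields

$$\sum_k\pi_{n,k}S_{n,k}^2=O\big(\rho_n(r_n+\rho_n)\big).$$

For fixed $k$, we have $S_{n,k}\ge r_n/2$ for large $n$. Hence $\pi_{n,k}/\rho_n=O(1/r_n)$ along the indices with $\rho_n\le r_n$. Along the other indices, $\pi_{n,k}/\rho_n\le1/r_n$ holds trivially. So $\pi_{n,k}/\rho_n\to0$ for each $k$, and consequently

$$\limsup_{n\to\infty}\sum_k\pi_{n,k}\frac{\rho_k}{\rho_n}\le\kappa,\qquad \limsup_{n\to\infty}\sum_k\pi_{n,k}\frac{\delta_k^2}{\rho_n}\le\frac{\delta_0^2}{\rho_0}.\tag{3.6}$$

Put $F_n=\sum_k\pi_{n,k}f(y_k)$ and $V_n=\sum_k\pi_{n,k}S_{n,k}^2/\rho_n$.

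(i) Since $F_n\ge\inf f$, inequality (3.1) gives $\limsup\gamma_n\le f(z)-\inf f$ and $\limsup F_n\le f(z)$ for every $z$. Thus $\gamma_n\to0$ and $F_n\to\inf f$. By (3.6) and (3.2) with $\varepsilon=1/2$, we have $\limsup V_n\le\delta_0^2/\rho_0$. The conclusion follows because (3.3) implies

$$f(y_n)\le F_n+\frac{V_n}2+\frac{\delta_n^2}{2\rho_n}.$$

(ii) Choose $\varepsilon\in\,]0,1/2]$ with $(1+\varepsilon)\kappa<8(1-\varepsilon)$. Use $(S+\delta)^2\le(1+\varepsilon)S^2+(1+1/\varepsilon)\delta^2$ in (3.3), and then apply (3.1) and (3.2). We get

$$f(y_n)\le f(z)-\gamma_n\Big(1-\frac{\|z-u\|}{r_n}-\frac{1+\varepsilon}{8(1-\varepsilon)}\sum_k\pi_{n,k}\frac{\rho_k}{\rho_n}\Big)+M,$$

where $M$ depends on neither $n$ nor $z$. By (3.6), the factor multiplying $\gamma_n$ is eventually positive. Hence $\limsup f(y_n)\le f(z)+M$ for every $z$. □

For comparison, we treat Ibaraki's half-spaces.

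**Proposition 3.4.** *Let $\theta=1$ and $\delta_n=0$ for all $n$. If $f$ is unbounded below and $\kappa<4$, then $f(y_n)\to-\infty$.*

*Proof.* We may assume $u=0$. Let $k=k(n)<n$ minimize $f(y_k)$. By Lemma 2.2, $r_n\to\infty$. So (2.2) gives $f(y_k)\to-\infty$, and hence $k\to\infty$.

Put $\xi=x_n-y_k$ and $v=x_k-y_k$. The inclusions $y_k\in C_n$, $x_n\in C_k$, and $x_n\in D_k$ give, respectively,

$$\langle y_k+\xi,\xi\rangle\le0,\qquad\langle y_k+v,v-\xi\rangle\le0,\qquad\langle v,\xi\rangle\le0.$$

Adding them, we obtain for a fixed $z$ with $f(z)<\infty$ that

$$\|\xi\|^2\le-\langle v,y_k\rangle-\|v\|^2\le\rho_k(f(z)-f(y_k))+\frac{\|z\|^2}4.$$

Lemma 2.1 now gives $f(y_n)\le(1-\rho_k/(4\rho_n))f(y_k)+O(1)$, which tends to $-\infty$. □

## 4. Sharpness of the conditions

For $0<\alpha\le\beta$, consider the parameters

$$\rho_n=\alpha\ \text{ if 3 divides } n,\qquad \rho_n=\beta\ \text{ otherwise}.\tag{4.1}$$

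For this sequence, $\kappa=\beta/\alpha$.

**Theorem 4.1.** *Let $H=\mathbb R^2$, $u=0$, and $\alpha>0$.*

(i) *Let $\theta\in\{1/2,1\}$ and $\beta\ge4\alpha/\theta$, and use the parameters (4.1). There is a convex $f:\mathbb R^2\to\mathbb R$ with $\inf f=-\infty$ for which the exact scheme satisfies $\limsup f(y_n)>-\infty$. If $\beta>4\alpha/\theta$, then $\limsup f(y_n)=+\infty$ for this function.*

(ii) *There are parameters $\rho_n\ge\alpha$ and a convex $f:\mathbb R^2\to\mathbb R$, bounded below, for which the exact scheme (1.1) satisfies $\limsup f(y_n)=+\infty$.*

(iii) *Let $\rho_n=\alpha$ and $\delta_n=\delta>0$ for all $n$. There are a convex $f:\mathbb R^2\to\mathbb R$, bounded below, and sequences satisfying (1.1) such that $\limsup f(y_n)-\inf f=\delta^2/\alpha$.*

We construct $f$ in stages. In each stage the iterates first settle on a ray. For (i) and (ii), two long steps then throw them sideways, and a short step leaves them on a steep part of the graph.

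A *run* of length $m$ for a function $h$ is a list $x_1,y_1,\dots,x_m,y_m$ produced by the scheme for $h$. The definition of the resolvent gives the following fact.

(P) *If $\tilde h\ge h$ is convex and $\tilde h(y_k)=h(y_k)$ for $k\le m$, then the same list is a run for $\tilde h$.*

A *state* consists of the following data:

- a maximum $h$ of finitely many affine functions, called its *pieces*;
- a run for $h$ of some length $m\ge0$;
- a unit vector $e$ and a number $\bar a\in\,]0,1]$ such that $\langle\nabla l,e\rangle<-\bar a$ for every piece $l$.

Given a state, we use orthonormal coordinates $(t,w)$ with $e=(1,0)$. A pair $(a,c)$ with $0<a\le\bar a$ is *admissible* if the function

$$\ell(t,w)=c-at$$

satisfies $\ell(y_k)\le h(y_k)$ for $k\le m$. By (P), the run is then a run for $h_a=\max\{h,\ell\}$. We write $B_R$ for the closed ball of radius $R$ about $0$.

**Lemma 4.2.** *Fix a state, $c\in\mathbb R$, and parameters $\rho_n\in[\alpha,\beta]$ for $n>m$. There are $\eta>0$ and arbitrarily large $R$, both independent of $a$, with the following properties. Put $Q=\{(t,w):|w|\le\eta t\}$ and $K=Re+Q$. If $(a,c)$ is admissible and the run is continued by exact steps for $h_a$, then for some $n_0>m$:*

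(a) *$h<\ell$ on $K$, and $\langle\nabla l,q\rangle\le-\bar a\langle e,q\rangle$ for all $q\in Q$ and all pieces $l$ of $h$;*

(b) *$y_k\in B_R$ for $k<n_0$, and $K\subset C_{n_0}$;*

(c) *for $n\ge n_0$,*

$$x_n=(t_n,0),\qquad y_n=(t_n+a\rho_n,0),\qquad C_n=C_{n_0}\cap\{t\ge t_n\},$$

*where $0<t_{n_0}\le R$ and $t_{n+1}=t_n+\theta a\rho_n$.*

*Proof.* Choose $\eta$ so small that the second assertion of (a) holds. Choose $R_0>0$ with $h(R_0e)<c-\bar aR_0$. Then $h<\ell$ on $R_0e+Q$ for every $a\le\bar a$.

Let $L$ be the largest gradient norm of a piece of $h$. Every subgradient $g$ of $h_a$ satisfies $\|g\|\le L$ and $\langle g,q\rangle\le-a\langle e,q\rangle$ on $Q$. Hence $C_n+Q\subset C_n$, and

$$s_n=\min\{s\ge0:se\in C_n\}$$

exists and is nondecreasing in $n$. For $n>m$, we have $\|x_n\|\le s_n$ and, by (2.3),

$$\|x_{n+1}\|^2-\|x_n\|^2\ge\|x_{n+1}-x_n\|^2\ge(\theta\alpha a)^2.$$

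Thus $s_n\to\infty$.

Take $R_1$ larger than $R_0$, $s_{m+1}$, and $\|y_1\|,\dots,\|y_m\|$, and so large that $R=R_1+\beta L$ satisfies

$$R^2-R_1^2\le\eta^2(R_1-R_0)^2.$$

These choices do not involve $a$. Let $n>m$ be the index with $s_n\le R_1<s_{n+1}$, and put $s=s_{n+1}$. Then $y_k\in B_R$ for all $k\le n$.

The point $se$ lies on the boundary of $D_n$, so $\langle g_n,se-y_n\rangle\ge0$. Consequently

$$\ell(y_n)\le h_a(y_n)\le h_a(se)=\ell(se).$$

The first coordinate of $y_n$ is therefore at least $s>R_1$. Together with $\|y_n\|\le R$, this gives $s\le R$ and $y_n\in R_0e+Q$. Hence $g_n=-ae$, $D_n=\{t\ge s\}$, and $x_{n+1}=se$.

Put $n_0=n+1$. Then $K\subset se+Q\subset C_{n_0}$. Assertion (c) follows by induction, since $h_a=\ell$ near every point $te$ with $t\ge s$. □

In the next lemma and its proof, $o(1)$ refers to $T\to\infty$ and is uniform in $a$. The constants in $O(a)$ and $O(a^2)$ depend only on $\alpha$ and $\beta$. Other constants may also depend on the state, $c$, $R$, and $\mu$.

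**Lemma 4.3.** *In Lemma 4.2, let $\rho_n$ be given by (4.1) for $n>m$, and fix $\mu>0$. Let $N\ge n_0$ with $N\equiv1\pmod3$, and suppose that $T=t_N$ satisfies $aT\ge\mu$. If $T$ exceeds a bound independent of $a$, then there is a new state with function $\tilde h$, unit vector $e'$, and number $a'=a(1-2T^{-5/4})$. Its run has length $N+2$ and extends the given run by exact steps. Moreover:*

(a) *$\tilde h\ge h_a$, with equality on $B_R$ and at $y_1,\dots,y_{N-1}$;*

(b) *$\tilde h(y_N)=c-aT+O(a^2)+o(1)$, and*

$$\tilde h(y_{N+2})=c+\Big(\frac{\theta\beta}{4\alpha}-1\Big)aT+O(a^2)+o(1);$$

(c) *for all $k\le N+2$,*

$$\tilde h(y_k)\ge c-aT-O(a^2)-o(1),\qquad \tilde h(y_k)\ge c-a'\langle e',y_k\rangle-o(1).$$

*Proof.* Define

$$
\begin{gathered}
\lambda=aT^{-5/4},\qquad b=a-\lambda,\qquad \sigma=T+\frac{\beta a}2,\qquad \chi=\frac{2R}T,\\
\tau=\frac{\theta\beta b}T,\qquad \omega=\sqrt{\tau-7\tau^2},\qquad \omega_0=3\tau\omega,\\
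T_1=\frac T{1+\omega_0^2}+\tau T,\qquad T_2=T_1\frac{1-\omega\omega_0}{1+\omega^2}+\tau T,\qquad W=T_2\omega,\qquad A=\frac W{2\alpha}.
\end{gathered}
$$

Expansion in $\tau$, with absolute constants, gives

$$\frac{T_1}T=1+\tau+O(\tau^3),\qquad\frac{T_2}{T_1}=1+4\tau^2+O(\tau^3),\qquad\omega\omega_0=3\tau^2+O(\tau^3).\tag{4.2}$$

In particular, for large $T$ we have $T\le T_1\le T+\beta b$ and $T_1\le T_2=T+O(a)$. Also,

$$W^2=\theta\beta bT(1+O(\tau))=\theta\beta aT+O(a^2)+o(1).\tag{4.3}$$

Put

$$
\begin{aligned}
\varphi_0&=\lambda(t-\sigma)-b\omega_0w,\\
\varphi_1&=\lambda(t-\sigma)+b\omega w-\beta b^2\omega_0(\omega+\omega_0),\\
\varphi_2&=A\big(\chi(t-T-2\beta a)-w\big),
\end{aligned}
$$

and let $\ell_i=\ell+\varphi_i$ and $\tilde h=\max\{h_a,\ell_0,\ell_1,\ell_2\}$. The new gradients are

$$\nabla\ell_0=-b(1,\omega_0),\qquad\nabla\ell_1=-b(1,-\omega),\qquad\nabla\ell_2=(A\chi-a,-A).$$

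*The earlier steps.* By Lemma 4.2, the points $y_1,\dots,y_{N-1}$ lie in $B_R\cup([0,\sigma]\times\{0\})$. Each $\varphi_i$ is nonpositive on the segment. It is also nonpositive on $B_R$, because for large $T$

$$\lambda(T-R)\ge b\omega R\ge b\omega_0R,\qquad\chi(T-R)\ge R.$$

Here we used $\omega=O(T^{-1/2})$. This proves (a). By (P), the first $N-1$ steps and the point $x_N$ are unchanged.

*The three new steps.* We claim that these are

$$
\begin{aligned}
x_N&=(T,0),&y_N&=(T+\beta b,\ \beta b\omega_0),\\
x_{N+1}&=T_1(1,\omega_0),&y_{N+1}&=(T_1+\beta b,\ T_1\omega_0-\beta b\omega),\\
x_{N+2}&=T_2(1,-\omega),&y_{N+2}&=(T_2+\alpha(a-A\chi),\ -W/2).
\end{aligned}
$$

Note that $A\chi=O(T^{-1/2})$. All six points therefore have $t=T+O(a)+o(1)$ and $w=O(\sqrt T)$. So they lie in $K$, where $h_a=\ell$.

We have $x_{N+i}-y_{N+i}=\rho_{N+i}\nabla\ell_i$ for $i=0,1,2$. To identify the resolvents, it thus suffices to check that $\varphi_i=\max\{0,\varphi_0,\varphi_1,\varphi_2\}$ at $y_{N+i}$. We use the identity

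$$\varphi_1-\varphi_0=b(\omega+\omega_0)(w-\beta b\omega_0).$$

- At $y_N$ we have $\varphi_1=\varphi_0=\lambda\beta(b-a/2)-\beta b^2\omega_0^2$. This is nonnegative because $\omega_0^2=O(T^{-3})$. Also $\varphi_2\le0$.
- At $y_{N+1}$ the first coordinate lies in $[T+\beta b,\,T+2\beta a]$, and the second is at least $(3\theta-1)\beta b\omega\ge\beta b\omega_0$. Hence $\varphi_1\ge\varphi_0$ and $\varphi_2\le0$ there. Since $\varphi_1$ increases in both coordinates, $\varphi_1(y_{N+1})\ge\varphi_1(y_N)\ge0$.
- At $y_{N+2}$ we have $\varphi_0\le o(1)$ and $\varphi_1\le o(1)$, whereas $\varphi_2=W^2/(4\alpha)+o(1)$. By the first equality in (4.3) and $aT\ge\mu$, the number $W^2$ is bounded away from zero. So $\varphi_2$ is the maximum.

It remains to identify the projections. The new half-spaces are

$$
\begin{aligned}
D_N&=\{t+\omega_0w\ge T_1(1+\omega_0^2)\},\\
D_{N+1}&=\{t-\omega w\ge T_2(1+\omega^2)\}.
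\end{aligned}
$$

Thus $x_{N+1}=P_{D_N}0$ and $x_{N+2}=P_{D_{N+1}}0$. Both points belong to $K\cap\{t\ge T\}\subset C_N$. By (4.2),

$$\frac{T_2}{T_1}(1-\omega\omega_0)=1+\tau^2+O(\tau^3)\ge1+\omega_0^2,$$

so $x_{N+2}\in D_N$. The two points are therefore the projections of $0$ onto $C_{N+1}$ and $C_{N+2}$. This proves the claim.

Assertion (b) now follows from (4.3), since $\varphi_0(y_N)=o(1)$.

*The new state.* Let $e'=(1,\chi)/\sqrt{1+\chi^2}$. For large $T$ we have $(1,\chi)\in Q$. By Lemma 4.2(a) and the formulas for $\nabla\ell_i$, every piece $l$ of $\tilde h$ satisfies

$$\langle\nabla l,(1,\chi)\rangle\le-b(1-\omega\chi).$$

Since $\omega\chi=O(T^{-3/2})$ and $\chi^2=O(T^{-2})$, we obtain $\langle\nabla l,e'\rangle<-a'$ for large $T$.

Finally, every $y_k$ with $k\le N+2$ has $-R\le t\le T+O(a)+o(1)$ and $w=O(\sqrt T)$. The two coordinates of $a'e'-ae$ are $O(T^{-5/4})$ and $O(T^{-1})$. Both inequalities in (c) therefore follow from $\tilde h\ge\ell$. □

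*Proof of Theorem 4.1.* We construct states with functions $h^{(j)}$, unit vectors $e_j$, and numbers $\bar a_j$, each run extending the preceding one. The first state has $h^{(1)}(t,w)=-2t$, the empty run, $e_1=(1,0)$, and $\bar a_1=1$.

At stage $j$ we choose an admissible pair $(a_j,c_j)$ with $c_j\le0$, put $\ell^{(j)}=c_j-a_j\langle e_j,\cdot\rangle$, and take $R\ge j$ in Lemma 4.2. In all three cases the next function will satisfy

$$h^{(j+1)}\ge\max\{h^{(j)},\ell^{(j)}\},$$

with equality on $B_j$. It will also agree with $h^{(j)}$ at the points $y_k$ of the $j$th run.

Let $f=\sup_jh^{(j)}$. For $j\ge\|z\|$ we have $h^{(j+1)}(z)\le\max\{h^{(j)}(z),\|z\|\}$. Hence $f$ is a real-valued convex function. Each $f(y_k)$ equals the value at the stage that created $y_k$. By (P), the union of the runs is generated by the scheme for $f$.

(i) Take $a_j=\bar a_j$ and $c_j=-1+2^{1-j}$. Apply Lemma 4.3 with $\mu=1$ and $N=N_j$. Choose $T=T^{(j)}\ge j$ so large that $2T^{-5/4}\le2^{-j-1}$ and the $o(1)$ terms are smaller than $2^{-j}$ in absolute value.

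The second inequality of Lemma 4.3(c) shows that $(\bar a_{j+1},c_{j+1})$ is admissible for the new state, so the construction continues. We have $a_j\in[1/2,1]$ and $c_j\in[-1,0]$. By Lemma 4.3(b),

$$f(y_{N_j})=-a_jT^{(j)}+O(1),\qquad f(y_{N_j+2})=\Big(\frac{\theta\beta}{4\alpha}-1\Big)a_jT^{(j)}+O(1),$$

with constants independent of $j$. This proves (i).

(ii) Let $\theta=1/2$, $\mu_j=2^{-j}$, and $c_j=-3+6\mu_j$. During stage $j$, use (4.1) with $\beta=8^j\alpha$. We maintain the property

$$c_j<h^{(j)}(y_k)\quad\text{for every }y_k\text{ in the }j\text{th run}.\tag{4.4}$$

It holds trivially for $j=1$, and it makes $(a,c_j)$ admissible for all small $a>0$.

Recall that $R$ does not depend on $a$, that $t_{n_0}\le R$, and that $t_{n+1}-t_n\le\beta a$. For small $a$, there is therefore $N\ge n_0$ with $N\equiv1\pmod3$ and

$$\mu_j\le at_N\le2\mu_j.\tag{4.5}$$

As $a\to0$, we have $T=t_N\to\infty$, and the error terms in Lemma 4.3 tend to zero. Fix $a=a_j\le\mu_j$ so small that this lemma applies and these terms total less than $\mu_j$. The first inequality of Lemma 4.3(c) gives (4.4) for $j+1$, since $c_{j+1}=c_j-3\mu_j$. By Lemma 4.3(b),

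$$f(y_{N_j+2})\ge-4+(8^{j-1}-1)2^{-j}\to+\infty.$$

On the other hand, $f\ge\ell^{(j)}$ and $\ell^{(j)}\to-3$ pointwise. Thus $f\ge-3$.

(iii) Keep $\theta$, $\mu_j$, $c_j$, and the property (4.4) from (ii), but take $\beta=\alpha$. At stage $j$, put $R'=R+\delta/\eta$ and $R''=R'+\alpha$. For small $a$, choose $N$ satisfying (4.5), and put $T=t_N$.

If $t_n\ge R'$, both points $(t_n,\pm\delta)$ belong to $K\cap\{t\ge t_n\}\subset C_n$, and both satisfy the error condition in (1.1). For the indices $n_0\le n<N$ with $t_n\ge R'$, choose $x_n=(t_n,\delta)$ instead of $(t_n,0)$. Then $y_n=(t_n+\alpha a,\delta)$, and the sets $C_n$ do not change. At the last step choose $x_N=(T,-\delta)$.

Define

$$\chi=\frac{2(R''+\delta)}T,\qquad\varphi=\frac\delta\alpha\big(\chi(t-T-\alpha a)+\delta-w\big),\qquad h^{(j+1)}=\max\{h_a,\ell+\varphi\}.$$

The points $y_k$ with $k<N$ lie in $B_{R''}\cup([0,T+\alpha a]\times\{\delta\})$. On this set $\varphi\le0$ as soon as $T\ge2R''$, so the earlier steps are unchanged.

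For small $a$, the point

$$y_N=x_N-\alpha\nabla(\ell+\varphi)=(T+\alpha a-\delta\chi,\ 0)$$

lies in $K$, and $\varphi(y_N)=(1-\chi^2)\delta^2/\alpha>0$. Hence $y_N$ is the resolvent of $x_N$ for $h^{(j+1)}$.

Once $\chi\le\min\{\eta,1\}$, every piece $l$ of $h^{(j+1)}$ satisfies $\langle\nabla l,(1,\chi)\rangle\le-a$. We obtain a new state with $e_{j+1}=(1,\chi)/\sqrt{1+\chi^2}$ and $\bar a_{j+1}=a/2$.

Fix $a=a_j\le\mu_j$ so small that all of this holds, that $\chi\le\mu_j$, and that $\alpha a^2<\mu_j$. For $k\le N$ we have $\ell(y_k)\ge c_j-a(T+\alpha a)>c_j-3\mu_j$, which gives (4.4) for $j+1$. As $j\to\infty$,

$$f(y_{N_j-1})\to-3,\qquad f(y_{N_j})\to-3+\frac{\delta^2}\alpha.$$

As in (ii), $f\ge-3$. Thus $\inf f=-3$ and $\limsup f(y_n)-\inf f\ge\delta^2/\alpha$. Theorem 3.3(i) gives equality. □

Composing with the orthogonal projection onto a plane transfers these examples to every Hilbert space of dimension at least two. Theorem 3.3, Proposition 3.4, and Theorem 4.1 therefore give the following.

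**Corollary 4.4.** *Let $\dim H\ge2$ and $0<\alpha\le\beta<\infty$, and let all steps be exact.*

(i) *The scheme (1.1) satisfies $f(y_n)\to\inf f$ for every proper lower semicontinuous convex $f$, every $u$, and every $\{\rho_n\}\subset[\alpha,\beta]$ if and only if $\beta<8\alpha$.*

(ii) *Ibaraki's variant satisfies $f(y_n)\to-\infty$ for every such $f$ that is unbounded below, every $u$, and every $\{\rho_n\}\subset[\alpha,\beta]$ if and only if $\beta<4\alpha$.*

The constant $8$ in Theorem 3.2 is optimal even for functions with minimizers. Indeed, if $\beta>8\alpha$, the function of Theorem 4.1(i) with $\theta=1/2$ has $f(y_n)>f(0)$ for some $n$. The function $\max\{f,\min_{k\le n}f(y_k)\}$ attains its minimum. It has the same first $n$ steps and the same values at $0$ and $y_n$.

The dimension assumption for nonvanishing errors in Theorem 3.3 cannot be dropped either.

**Example 4.5.** Let $H=\mathbb R\times\ell^2$, let $\{\mathbf e_n\}$ be the standard basis of $\ell^2$, and take $u=0$, $\rho_n=1$, and $\delta_n=\delta>0$. For

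$$f(t,w)=-\frac{\delta t}2+\frac{\|w\|^2}2,\qquad x_n=(0,\delta\mathbf e_n),$$

we have $y_n=\frac\delta2(1,\mathbf e_n)$. Both $0$ and every $x_m$ with $m>n$ belong to $D_n$, so (1.1) holds. However, $f(y_n)=-\delta^2/8$ for all $n$, while $\inf f=-\infty$. Replacing $f$ by $\max\{f,-M\}$ with large $M$ gives the same sequences, a function with minimizers, and an arbitrarily large gap.

Thus, for parameters with $\kappa<\infty$, the distance in Theorem 1.1 can be removed in finite dimensions, but not in infinite dimensions when the errors persist. The failures in Theorem 4.1 concern the whole sequence of values: the best value found so far tends to $\inf f$ in these examples, by (2.2) and Lemma 2.2. We have not characterized the individual parameter sequences with $\kappa\ge8$ that work for every $f$, and we do not know whether Theorem 3.3(i) holds for Ibaraki's variant.

## References

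[1] R. Andrews, J. Carpentier and A. Taylor, *Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms*, arXiv:2506.22428.

[2] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[3] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[4] T. Ibaraki, *Approximation of a zero point of monotone operators with nonsummable errors*, Fixed Point Theory Appl. **2016** (2016), Article 48.

[5] T. Ibaraki, *Shrinking projection method with allowable ranges for nonlinear mappings of firmly nonexpansive type*, Appl. Anal. Discrete Math. **19** (2025), 559–576.

[6] Y. Kimura, *Approximation of a common fixed point of a finite family of nonexpansive mappings with nonsummable errors in a Hilbert space*, J. Nonlinear Convex Anal. **15** (2014), 429–436.

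[7] Y. Kimura, *An approximation method with nonsummable errors for convex minimization problems*, Linear Nonlinear Anal. **3** (2017), 401–407.

[8] K. C. Kiwiel, *Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities*, Math. Programming **69** (1995), 89–109.

[9] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle **4** (1970), 154–158.

[10] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

[11] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[12] E. K. Ryu, *Cosmic divergence, weak cosmic convergence, and fixed points at infinity*, arXiv:1709.02838.

[13] M. V. Solodov and B. F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program. **87** (2000), 189–202.

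[14] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[15] Y. Takeuchi, *Shrinking projection method with allowable ranges* (in Japanese), RIMS Kôkyûroku **2112** (2019).
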